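\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ct}{\mathbf{ct}}
\newcommand{\fr}{\mathbf{fr}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
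\newcommand{\zero}{\mathbf{0}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\vt}{\vartheta}

\begin{document}

\title{A Short Proof of the Central Limit Theorem for\\ Mutation Systems with a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data stored in the DNA of a living organism keeps changing after it is written. A mutation system models this by a word in which, at each step, a uniformly chosen symbol is replaced by a random non-empty word of bounded length. For systems in which all symbols have the same mean replacement length $\tau>1$, Koram and Elishco proved a central limit theorem (CLT) for the counts of $k$-tuples. They assume that the $k$-substitution matrix is irreducible and diagonalizable, that its non-leading eigenvalues have real part below $k+(\tau-1)/2$, and that the frequencies of $(2k-1)$-tuples have a deterministic limit.

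We give a short, self-contained proof. One mutation step contracts the distance between the characteristic function of the normalized counts and that of the limiting Gaussian, up to a negligible error. The proof needs no eigenvector basis and no martingale CLT, and it does not use irreducibility or diagonalizability. A separate argument shows that the eigenvalue condition does not depend on $k$ and implies the assumption on frequencies.
\end{abstract}

\section{Introduction}

A mutation system is a random sequence of words, each obtained from the last by rewriting one symbol. One reason to study such systems is in-vivo DNA storage \cite{shipman}, where the stored word is exposed to duplications and substitutions for as long as it is kept. Alongside the design of codes against these errors \cite{jain}, one wants to know what a word looks like after many mutations. A basic statistic is the number of occurrences of each $k$-tuple.

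Lou et al.\ \cite{lou} proved almost sure convergence of $k$-tuple frequencies for duplication and substitution systems. Elishco \cite{elishco} introduced the $k$-substitution matrix and, under spectral assumptions, identified the limit in probability as its leading eigenvector. Koram and Elishco \cite[Theorem III.1]{KE} then showed that the fluctuations are Gaussian when the spectral gap is large enough, under the assumptions recalled in Section~\ref{sec:main}. This parallels the CLTs for urn models \cite{smythe,janson}.

The proof in \cite{KE}, the only earlier one we know of, follows Smythe's method for urns. It projects the counts on the real and imaginary parts of the eigenvectors and approximates each projection by a weighted sum of martingale differences. It then finds the asymptotics of the weights, checks a Lindeberg condition, evaluates the limiting variance through oscillatory Riemann sums, and applies the martingale CLT. Jordan blocks call for a second, longer computation of the weights.

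Most of this work comes from solving the recursion that the counts satisfy. We do not solve it. The limiting Gaussian is nearly invariant under one step of the recursion, and that step is a contraction, so it is enough to examine a single step. The proof consists of Lemma~\ref{lem:step} and Sections~\ref{sec:rec} and~\ref{sec:clt}. Beyond elementary probability and linear algebra, it uses only L\'evy's continuity theorem.

The method comes from stochastic approximation, whose use for urns is developed in \cite{LP,zhang}. Results like our Lemma~\ref{lem:clt} are classical there. For example, \cite[Theorem 2.3]{zhang} has the same covariance formula, although it assumes almost sure convergence and its proof again passes through weighted sums and the martingale CLT. The closest earlier argument is that of Fabian \cite{fabian}, in the one-dimensional form given by Renlund \cite[Theorem 1]{renlund}. From it we take the one-step estimate for characteristic functions, the division by the size of their argument, and the final step, which is Chung's lemma \cite{chung}. We run this argument in a Lyapunov norm, a standard device (see \cite{CM}), in order to treat all matrices at once. We also shorten it by comparing directly with the limit law and by keeping the conditional mean of the noise inside the Taylor expansion, so that no auxiliary process is needed. The Cauchy--Schwarz estimate that handles the random length of the word is taken from \cite[Section IV]{KE}. All these steps are proved below.

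Section~\ref{sec:pre} describes the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:rec} derives the recursion, and Section~\ref{sec:clt} completes the proof of the CLT. Two supplements follow: Section~\ref{sec:cov} evaluates the covariance matrix, and Section~\ref{sec:free} removes the assumption on frequencies. Section~\ref{sec:conc} lists some remaining questions.

\section{Preliminaries}\label{sec:pre}

Our notation is close to that of \cite{elishco,KE}. Let $\cA$ be an alphabet of size $d$. For a word $x=x_0x_1\dots$, write $x_i^j=x_i\dots x_j$, which is empty if $i>j$, and let $x_{[k]}$ be the prefix of length $k$. The symbol $|\cdot|$ denotes the length of a word or the Euclidean norm of a vector. The unit column vectors of $\R^{d^k}$ are $\be_v$, $v\in\cA^k$, and $\one$ is the all-ones row vector. For $|x|\ge k$, the vector
\[
\bn(x):=\sum_{i=0}^{|x|-k}\be_{x_i^{i+k-1}}
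\]
counts the windows of length $k$ in $x$, without wrapping around.

\begin{definition}[\cite{elishco}]
An \textbf{average $\tau$-mutation law} assigns to each $a\in\cA$ a random non-empty word $\vt(a)$, with finitely many possible values and with $\E|\vt(a)|=\tau$. An \textbf{average $\tau$-mutation system} $S$ starts from a fixed non-empty word $S(0)$. The word $S(n)$ is obtained by choosing a uniform position of $S(n-1)$ and replacing the symbol $a$ found there by an independent copy of $\vt(a)$.
\end{definition}

As in \cite{KE}, we assume throughout that
\[
s:=\tau-1>0.
\]
Let $Y_n=|S(n)|$, and let $\E_n$ denote conditional expectation given $S(0),\dots,S(n)$. The \textbf{count vector} $\ct_n^{(k)}\in\R^{d^k}$ counts the $Y_n$ windows of length $k$ in $S(n)$, read cyclically. The \textbf{frequency vector} is $\fr_n^{(k)}=\ct_n^{(k)}/Y_n$. (In \cite{KE} it is set to zero while $Y_n<k$. By Lemma~\ref{lem:step}, this affects no limit in probability.) We usually omit the superscript $(k)$, and we write $\nabla\ct_n=\ct_n-\ct_{n-1}$. Since replacement words have bounded length, $\nabla\ct_n$ and $Y_n/n$ are uniformly bounded.

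\begin{definition}[{\cite[Definition II.4]{KE}}]
The \textbf{$k$-substitution matrix} $\bM=\bM^{(k)}$ has the columns
\begin{equation}\label{eq:M}
\bM\be_v=\E\,\bn\bigl(\vt(v_0)v_1^{k-1}\bigr)+\sum_{j=1}^{k-1}\E\,\be_{(v_0^{j-1}\vt(v_j)v_{j+1}^{k-1})_{[k]}},\qquad v\in\cA^k.
\end{equation}
\end{definition}

Each column sums to $\lambda_0:=\tau+k-1=k+s$, so $\bM$ preserves the hyperplane $V=\{\mathbf{x}:\one\mathbf{x}=0\}$. Counted with algebraic multiplicity, the eigenvalues of $\bM$ are $\lambda_0$ and the eigenvalues of $\bM|_V$. We call the latter \textbf{non-leading}. When $\bM$ is irreducible, $\lambda_0$ is its simple Perron eigenvalue, and this agrees with the terminology of \cite{KE}.

\begin{example}\label{ex:run}
We borrow the running example of \cite{KE}. Let $\cA=\{0,1\}$, and let the chosen symbol be flipped or doubled, each with probability $1/2$. Then $\tau=3/2$ and
\[
\bM^{(1)}=\frac12\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad
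\bM^{(2)}=\frac12\begin{bmatrix}3&2&1&0\\1&2&0&1\\1&0&2&1\\0&1&2&3\end{bmatrix}.
\]
The non-leading eigenvalues are $1/2$ for $k=1$, and $3/2,1,0$ for $k=2$.
\end{example}

For $v\in\cA^{2k-1}$, the effect of mutating the central symbol of $v$ is the random vector
\[
\Delta_v:=\bn\bigl(v_0^{k-2}\vt(v_{k-1})v_k^{2k-2}\bigr)-\bn(v).
\]
The next lemma contains all that we need about the dynamics. These facts are also used in \cite{elishco,KE}.

\begin{lemma}\label{lem:step}
Let $G_n$ be the event $\{Y_{n-1}\ge 2k-1\}$.
\begin{enumerate}
\item $\E(Y_n-ns)^2=O(n)$. In particular, $Y_n/n\to s$ in probability and $\Pr(G_n^c)=O(1/n)$.
\item On $G_n$, we have $\E_{n-1}\nabla\ct_n=(\bM-k\bI)\fr_{n-1}$.
\item On $G_n$, the conditional law of $\nabla\ct_n$ given the past is the mixture of the laws of the $\Delta_v$ with weights $\fr_{n-1}^{(2k-1)}(v)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
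1) The process $Y_n-ns$ is a martingale with bounded increments, so its second moment is $O(n)$. The rest is Chebyshev's inequality.

2) A window $v$ of $S(n-1)$ is unchanged unless one of its $k$ positions is chosen, and each is chosen with probability $1/Y_{n-1}$. If $v_0$ is chosen, the window is replaced by the windows of $\vt(v_0)v_1^{k-1}$. If $v_j$ is chosen with $j\ge1$, it becomes $(v_0^{j-1}\vt(v_j)v_{j+1}^{k-1})_{[k]}$. This accounts for each window of $S(n)$ exactly once. By \eqref{eq:M}, the window $v$ contributes $(\bM-k\bI)\be_v/Y_{n-1}$ to the expected change. Now sum over the windows.

3) Only windows that meet the chosen position change. They lie in the $(2k-1)$-tuple centered there, and this tuple has conditional law $\fr_{n-1}^{(2k-1)}$.
\end{IEEEproof}

\section{Main Results, Problem Setup, and Proof Outline}\label{sec:main}

\begin{theorem}\label{th:main}
Let $S$ be an average $\tau$-mutation system with $s=\tau-1>0$, and fix $k\ge1$. Assume that
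\begin{itemize}
\item[(A)] every non-leading eigenvalue $\lambda$ of $\bM^{(k)}$ satisfies $\Re(\lambda)<k+s/2$;
\item[(B)] $\fr_n^{(2k-1)}$ converges in probability to a deterministic vector $\br^{(2k-1)}$.
\end{itemize}
Let $\br$ be the vector with $\bM\br=\lambda_0\br$ and $\one\br=1$. Then
\[
\frac{1}{\sqrt n}\bigl(\ct_n-ns\br\bigr)\xrightarrow{d}\cN(\zero,\Sigma),\qquad
\Sigma=\int_0^\infty e^{u(\bH-\bI/2)}\,\Theta\,e^{u(\bH-\bI/2)^T}du,
\]
where
\[
\bH:=\frac1s(\bM-k\bI)-\br\one,\qquad
\Theta:=\sum_{v\in\cA^{2k-1}}\br^{(2k-1)}(v)\,\E\bigl[(\Delta_v-s\br)(\Delta_v-s\br)^T\bigr].
\]
\end{theorem}

The vector $\br$ is well defined. Indeed, by (A), $\lambda_0$ is not an eigenvalue of $\bM|_V$, so it is simple and its eigenvector lies outside $V$.

\begin{remark}
Theorem III.1 of \cite{KE} is the case in which $\bM$ is also irreducible and diagonalizable. The extension sketched in \cite[Section VII]{KE}, which allows defective eigenvalues of real part below $k$, is covered as well. As in \cite{KE}, the matrix $\Sigma$ may be singular.
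\end{remark}

Our second result is a supplement, and the proof of Theorem~\ref{th:main} does not depend on it.

\begin{theorem}\label{th:free}
Let $S$ be an average $\tau$-mutation system with $\tau>1$. If (A) holds for one value of $k$, then (A) and (B) hold for all $k$. In particular, if the non-leading eigenvalues of the $d\times d$ matrix $\bM^{(1)}$ have real part below $(\tau+1)/2$, then the conclusion of Theorem~\ref{th:main} holds for every $k$.
\end{theorem}

\subsection*{Outline of the Proof}

\textbf{Step 1: A linear recursion (Section~\ref{sec:rec}).} At time $n$, the centered count vector is multiplied by $\bI+\bH/n$ and receives a bounded noise term. In $L^1$, the conditional mean of the noise is $o(n^{-1/2})$ and its conditional second moment tends to $\Theta$.

\textbf{Step 2: Contraction (Section~\ref{sec:clt}).} For any such recursion, a distance $a_n$ from the normalized vector to $\cN(\zero,\Sigma)$ satisfies $a_n\le(1-\delta/n)a_{n-1}+o(1/n)$ with $\delta>0$. Hence $a_n\to0$.

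\section{Approximation by a Linear Recursion}\label{sec:rec}

Assume (A). We have $\bH\br=\zero$, and $\bH$ agrees with $(\bM-k\bI)/s$ on $V$. Since $\R^{d^k}=\R\br\oplus V$, the eigenvalues of $\bH$ are $0$ and the numbers $(\lambda-k)/s$ with $\lambda$ non-leading. Thus
\begin{equation}\label{eq:spec}
\text{every eigenvalue of $\bH$ has real part less than $1/2$.}
\end{equation}
Put $\bZ_n=\ct_n-ns\br$, and define the noise $\bze_n$ by
\begin{equation}\label{eq:rec}
\bZ_n=\Bigl(\bI+\frac{\bH}{n}\Bigr)\bZ_{n-1}+\bze_n.
\end{equation}
Since $\bH\bZ_{n-1}=\bH\ct_{n-1}$, this means that
\begin{equation}\label{eq:noise}
\bze_n=\nabla\ct_n-s\br-\frac{Y_{n-1}}{n}\,\bH\fr_{n-1}.
\end{equation}
In particular, the $\bze_n$ are uniformly bounded. On $G_n$, part 2 of Lemma~\ref{lem:step} gives $\E_{n-1}\nabla\ct_n-s\br=s\bH\fr_{n-1}$, and therefore $\E_{n-1}\bze_n=(s-Y_{n-1}/n)\,\bH\fr_{n-1}$. By the Cauchy--Schwarz inequality and part 1 of the lemma,
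\begin{equation}\label{eq:mean}
\E\bigl|\E_{n-1}\bze_n\bigr|\le O(n^{-1/2})\,\bigl(\E|\bH\fr_{n-1}|^2\bigr)^{1/2}+O(1/n),
\end{equation}
where the last term accounts for $G_n^c$. So far we have not used (B).

\begin{claim}\label{cl:noise}
Under (A) and (B),
\begin{equation}\label{eq:cond}
\sqrt n\,\E_{n-1}\bze_n\xrightarrow{L^1}\zero
\qquad\text{and}\qquad
\E_{n-1}\bigl[\bze_n\bze_n^T\bigr]\xrightarrow{L^1}\Theta.
\end{equation}
\end{claim}

\begin{IEEEproof}
The vector $\fr_n$ is a marginal of $\fr_n^{(2k-1)}$, so it converges in probability to a deterministic probability vector $\mathbf{f}$. Lemma~\ref{lem:step} and bounded convergence give
\[
\frac1n\E\,\ct_n=\E\Bigl[\frac{Y_n}{n}\fr_n\Bigr]\to s\mathbf{f},\qquad
\E\,\nabla\ct_n\to(\bM-k\bI)\mathbf{f}.
\]
Up to the term $\ct_0/n$, the first sequence is the Ces\`aro mean of the second. The two limits are therefore equal, and $\mathbf{f}=\br$. Hence $\bH\fr_n\to\bH\br=\zero$ in $L^2$, and \eqref{eq:mean} gives the first limit in \eqref{eq:cond}.

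For the same reason, dropping the last term of \eqref{eq:noise} changes $\bze_n\bze_n^T$ by $o(1)$ in $L^1$. By part 3 of Lemma~\ref{lem:step}, on $G_n$ the conditional second moment of what remains is
\[
\sum_{v\in\cA^{2k-1}}\fr_{n-1}^{(2k-1)}(v)\,\E\bigl[(\Delta_v-s\br)(\Delta_v-s\br)^T\bigr].
\]
This tends to $\Theta$ in $L^1$ by (B), and $G_n^c$ contributes $O(1/n)$.
\end{IEEEproof}

\section{Central Limit Theorem for the Recursion}\label{sec:clt}

The next lemma does not involve words, and $\E_n$ may refer to any filtration. Its proof adapts the argument of \cite{fabian,renlund}.

\begin{lemma}\label{lem:clt}
Let $\bK$ be a real square matrix whose eigenvalues have negative real parts, and let $\bB_n=\bI+\bK/n+o(1/n)$ be deterministic real matrices. Let $\bW_n$ be adapted random vectors, with $\bW_1$ integrable and
\[
\bW_n=\bB_n\bW_{n-1}+\frac{\bze_n}{\sqrt n},\qquad n\ge2.
\]
Suppose that the $\bze_n$ are uniformly bounded and satisfy \eqref{eq:cond} for a deterministic positive semi-definite matrix $\Theta$. Then $\bW_n\xrightarrow{d}\cN(\zero,\Sigma)$, where $\Sigma=\int_0^\infty e^{u\bK}\Theta e^{u\bK^T}du$.
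\end{lemma}

\begin{IEEEproof}
For a matrix $\bQ$, put $L(\bQ)=\int_0^\infty e^{u\bK}\bQ e^{u\bK^T}du$. The integrand decays exponentially, and integrating its derivative gives
\begin{equation}\label{eq:lyap}
\bK L(\bQ)+L(\bQ)\bK^T=-\bQ.
\end{equation}
Consequently,
\begin{equation}\label{eq:quad}
\bB_nL(\bQ)\bB_n^T=L(\bQ)-\bQ/n+o(1/n).
\end{equation}
We use \eqref{eq:quad} twice, with $\bQ=\bI$ and with $\bQ=\Theta$.

\emph{The norm.} The matrix $L(\bI)$ is positive definite, so $\|\bt\|^2=\bt L(\bI)\bt^T$ defines a norm on real row vectors. For large $n$, \eqref{eq:quad} gives $\|\bt\bB_n\|^2\le\|\bt\|^2-|\bt|^2/(2n)$. Since the two norms are equivalent, there is $\delta>0$ such that
\begin{equation}\label{eq:contr}
\|\bt\bB_n\|\le(1-\delta/n)\|\bt\|\qquad\text{for all large $n$ and all $\bt$.}
\end{equation}
Fix $R>0$. All estimates below are uniform on the ball $\|\bt\|\le R$, which $\bB_n$ maps into itself for large $n$.

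\emph{One step for the Gaussian.} Let $g(\bt)=\exp(-\bt\Sigma\bt^T/2)$ and $q_n(\bt)=\exp(-\bt\Theta\bt^T/(2n))$. By \eqref{eq:quad} with $\bQ=\Theta$, the exponents of $g(\bt)$ and of $q_n(\bt)g(\bt\bB_n)$ differ by $o(1/n)\|\bt\|^2$. Both exponents are non-positive, so
\begin{equation}\label{eq:g}
g(\bt)=q_n(\bt)\,g(\bt\bB_n)+o(1/n)\|\bt\|.
\end{equation}

\emph{One step for the process.} Let $\varphi_n(\bt)=\E\,e^{i\bt\bW_n}$. Since the $\bze_n$ are uniformly bounded, Taylor's formula gives
\[
\E_{n-1}e^{i\bt\bze_n/\sqrt n}-q_n(\bt)
=\frac{i}{\sqrt n}\,\bt\,\E_{n-1}\bze_n-\frac1{2n}\,\bt\bigl(\E_{n-1}[\bze_n\bze_n^T]-\Theta\bigr)\bt^T+O(n^{-3/2})\|\bt\|^3.
\]
By \eqref{eq:cond}, the right side has $L^1$ norm $o(1/n)\|\bt\|$. Multiply by $e^{i\bt\bB_n\bW_{n-1}}$, which has modulus one and is known at time $n-1$, and take expectations. The result is
\begin{equation}\label{eq:phi}
\varphi_n(\bt)=q_n(\bt)\,\varphi_{n-1}(\bt\bB_n)+o(1/n)\|\bt\|.
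\end{equation}

\emph{Comparison.} Define
\[
a_n=\sup_{0<\|\bt\|\le R}\frac{|\varphi_n(\bt)-g(\bt)|}{\|\bt\|}.
\]
This is finite, because characteristic functions of integrable vectors are Lipschitz and equal $1$ at the origin. Subtract \eqref{eq:g} from \eqref{eq:phi}, and use $0<q_n\le1$ and \eqref{eq:contr}, to obtain
\[
a_n\le(1-\delta/n)\,a_{n-1}+o(1/n).
\]
Given $\varepsilon>0$, the error term is eventually at most $\delta\varepsilon/n$, and from then on $a_n-\varepsilon\le(1-\delta/n)(a_{n-1}-\varepsilon)$. Since $\sum_n\delta/n=\infty$, it follows that $\limsup a_n\le\varepsilon$. Thus $a_n\to0$ for every $R$, so $\varphi_n\to g$ pointwise. By L\'evy's continuity theorem, this is convergence in distribution to $\cN(\zero,\Sigma)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Divide \eqref{eq:rec} by $\sqrt n$. The vectors $\bW_n=\bZ_n/\sqrt n$ satisfy the recursion of Lemma~\ref{lem:clt} with
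\[
\bB_n=\sqrt{1-\frac1n}\,\Bigl(\bI+\frac{\bH}{n}\Bigr)=\bI+\frac{\bH-\bI/2}{n}+O(n^{-2}).
\]
By \eqref{eq:spec} and Claim~\ref{cl:noise}, the lemma applies with $\bK=\bH-\bI/2$.
\end{IEEEproof}

\section{Calculating the Covariance Matrix}\label{sec:cov}

To find $\Sigma$ in a given system, one need not evaluate the integral.

\begin{corollary}\label{cor:cov}
Under the assumptions of Theorem~\ref{th:main}, $\Sigma$ is the unique solution of
\begin{equation}\label{eq:sigma}
\Sigma-\bH\Sigma-\Sigma\bH^T=\Theta,
\end{equation}
and it is positive definite whenever $\Theta$ is. Moreover, let $\bu_0=\one$ and $\mu_0=0$. For $i\ge1$, let $\bu_i$ be a left eigenvector of $\bM$, possibly complex, with non-leading eigenvalue $k+\mu_i$. Then, for all $i,l\ge0$,
\begin{equation}\label{eq:entries}
\bu_i\Sigma\bu_l^T=\frac{s}{s-\mu_i-\mu_l}\,\bu_i\Theta\bu_l^T.
\end{equation}
\end{corollary}

\begin{IEEEproof}
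Equation \eqref{eq:sigma} is \eqref{eq:lyap} with $\bK=\bH-\bI/2$ and $\bQ=\Theta$. If $\mathbf{X}$ is the difference of two solutions, then $e^{u\bK}\mathbf{X}e^{u\bK^T}$ is constant in $u$ and tends to zero, so $\mathbf{X}=\zero$. If $\Theta$ is positive definite, so is the integrand defining $\Sigma$. Finally, $\one\bH=\zero$, and $\bu_i\br=0$ for $i\ge1$. Hence $\bu_i\bH=(\mu_i/s)\bu_i$ for all $i\ge0$. Multiplying \eqref{eq:sigma} by $\bu_i$ and $\bu_l^T$ gives \eqref{eq:entries}.
\end{IEEEproof}

\begin{remark}
For real eigenvalues, \eqref{eq:entries} agrees with \cite[Corollary VI.1]{KE}. For non-real ones, the terms proportional to the imaginary parts of the eigenvalues have the opposite sign there. The difference comes from \cite[Lemma V.14]{KE}, which gives $\int_0^1\sin(b\log t)\,dt$ as $b/(1+b^2)$ in place of $-b/(1+b^2)$. This does not affect the statement of their CLT.
\end{remark}

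\begin{example}
Take $k=2$ in Example~\ref{ex:run}. Here $\br^{(3)}=\frac1{60}(11,7,5,7,7,5,7,11)^T$, as computed in \cite{KE}. The left eigenvectors
\[
\bu_1=(-1,-1,1,1),\qquad \bu_2=(0,-1,1,0),\qquad \bu_3=(1,-\tfrac32,-\tfrac32,1)
\]
have $\mu_1=-\frac12$, $\mu_2=-1$ and $\mu_3=-2$. For $i\le l$, the number $\bu_i\Theta\bu_l^T$ is non-zero only at $(i,l)=(0,0),(0,3),(1,1),(3,3)$, where it equals $\frac14,\frac12,\frac52,\frac{43}6$. By \eqref{eq:entries}, the corresponding values for $\Sigma$ are $\frac14,\frac1{10},\frac56,\frac{43}{54}$. In the standard basis,
\[
\Sigma=\frac1{54000}\begin{bmatrix}
14833&-1018&-1018&-7667\\
-1018&1828&1828&-1018\\
-1018&1828&1828&-1018\\
-7667&-1018&-1018&14833
\end{bmatrix},
\]
which matches the numerical value of $\Sigma$ in \cite[Section VI]{KE}.
\end{example}

\section{Removing the Assumption on Frequencies}\label{sec:free}

Theorem~\ref{th:free} rests on a comparison between consecutive values of $k$. The following lemma is an analogue of a known fact about the block matrices of deterministic substitutions; see \cite[Chapter 5]{queffelec} and \cite[Proposition 8.5]{gupta}.

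\begin{lemma}\label{lem:spec}
For $k\ge2$, the eigenvalues of $\bM^{(k)}$, counted with algebraic multiplicity, are those of $\bM^{(k-1)}+\bI$ together with numbers of modulus at most $k$.
\end{lemma}

\begin{IEEEproof}
Let $\Pi:\R^{d^k}\to\R^{d^{k-1}}$ be the linear surjection that forgets the last symbol, so that $\Pi\be_v=\be_{v_0^{k-2}}$. Apply $\Pi$ to \eqref{eq:M}. The term $j=k-1$ becomes $\Pi\be_v$, and the other terms add up to $\bM^{(k-1)}\Pi\be_v$. Thus
\[
\Pi\bM^{(k)}=(\bM^{(k-1)}+\bI)\,\Pi.
\]
So $\ker\Pi$ is invariant, and $\bM^{(k)}$ acts on the quotient as $\bM^{(k-1)}+\bI$.

It remains to bound the eigenvalues on $\ker\Pi$. In \eqref{eq:M}, only the last window of $\vt(v_0)v_1^{k-1}$ involves $v_{k-1}$. The part of $\bM^{(k)}$ that counts the other windows of this word therefore factors through $\Pi$, and it vanishes on $\ker\Pi$. The remaining part is a non-negative matrix whose columns sum to $k$, so its eigenvalues have modulus at most $k$.
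\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:free}]
By Lemma~\ref{lem:spec}, passing from $k-1$ to $k$ adds $1$ to each old eigenvalue, and it also adds $1$ to the threshold in (A). The new eigenvalues have real part at most $k<k+s/2$. Hence (A) holds for all $k$ as soon as it holds for one.

Now fix any $k$, and recall that \eqref{eq:spec}--\eqref{eq:mean} were derived from (A) alone. Dividing \eqref{eq:rec} by $n$ gives
\[
\frac{\bZ_n}{n}=\Bigl(1-\frac1n\Bigr)\Bigl(\bI+\frac{\bH}{n}\Bigr)\frac{\bZ_{n-1}}{n-1}+\frac{\bze_n/\sqrt n}{\sqrt n}.
\]
The $\bze_n$ are uniformly bounded, and $\E_{n-1}\bze_n\to\zero$ in $L^1$ by \eqref{eq:mean}. So the noise $\bze_n/\sqrt n$ satisfies \eqref{eq:cond} with $\Theta=\zero$. Lemma~\ref{lem:clt}, with $\bK=\bH-\bI$, shows that $\bZ_n/n\to\zero$ in distribution, and hence in probability. Since $Y_n/n\to s$, we get $\fr_n^{(k)}\to\br$ in probability. As $k$ was arbitrary, this applies to tuples of every length, which gives (B).
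\end{IEEEproof}

\begin{example}
In Example~\ref{ex:run}, the only non-leading eigenvalue of $\bM^{(1)}$ is $1/2$, and $(\tau+1)/2=5/4$. This one comparison gives the CLT for tuples of every length.
\end{example}

\section{Conclusion}\label{sec:conc}

For average $\tau$-mutation systems with $\tau>1$, we derived the CLT of Koram and Elishco from a one-step estimate for characteristic functions. The eigenvalue condition (A) is the only further hypothesis needed, and it can be checked on single symbols. In particular, the result covers reducible substitution matrices that satisfy (A), which settles part of a question raised in \cite[Section VIII]{KE}.

We have not treated systems that violate (A), where the contraction \eqref{eq:contr} fails. Nor have we treated deletions, or mean replacement lengths that depend on the symbol. It would also be useful to quantify the error in \eqref{eq:phi} and obtain a rate of convergence.

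\end{document}
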